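# THE RETENTION GAP PERSISTS: FROM RANDOM INITIALISATION TO EXCESS NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network can reach the optimal features of a regression problem and then leave them. This *retention gap* was recently certified on a four-point dataset, for a prescribed family of states and up to the first exit. It remained open whether random initialisation produces the gap and whether the gap survives until interpolation. We prove both, with the same data, architecture and initialisation law. With probability exponentially close to one in the width, every gradient flow trajectory from a sufficiently small initialisation first places almost all of its charge near the optimal contacts. It then converges to an interpolant whose representation norm exceeds the minimum by a constant independent of the width and the initialisation scale. The same holds when hidden biases are penalised. The proof uses invariant regions and monotone quantities, and involves no numerical integration of the dynamics.

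## 1 INTRODUCTION

If training finds the features of a minimum norm interpolant, must it end at a minimum norm interpolant? Small initialisation makes neurons align before they grow (Maennel et al., 2018), and for orthogonal inputs this leads to norm minimisation (Boursier et al., 2022). In general, however, growth changes the residual that produced the alignment.

Anonymous (2026) isolated this effect in a planar problem with two optimal contacts, $A$ and $B$. Their computer-assisted theorem starts four cohorts exactly on the contacts, with charge ratios in a small box, and shows that $B$ loses stationarity first. They leave two questions open: entrance from random initialisation, and persistence until interpolation. Their experiments suggest a positive final gap, but the trained networks lie outside the certified box and leave $A$ instead.

We follow the randomly initialised network through the whole of training. The main difficulty comes after the first exit, when units may leave and rejoin several activation boundaries. Our estimates hold for every such sequence of events, so the sequence never has to be determined. Our contributions are:

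1. **Capture from random initialisation.** Almost all charge reaches the optimal contacts, and we bound the proportions in which it arrives (Section 3, Appendices B and C).
2. **Control after every exit.** In the small initialisation limit, each residual keeps its sign after capture and tends to zero exponentially (Section 3, Appendix A).
3. **A norm gap at interpolation.** An optimal endpoint would have to satisfy incompatible upper and lower bounds on one charge. The resulting gap is uniform in width and scale (Theorem 2, Section 4).

## 2 THE CONSTRUCTION IN ADAPTED COORDINATES

### 2.1 Contact geometry and two representation norms

The inputs are $(1,0),(0,1),(-1,\frac12),(\frac12,-1)$ and the labels are $y=(1,0,2,1)$. The network is
$$h(x)=\sum_{j=1}^m a_j(\langle w_j,x\rangle+b_j)_++\langle v,x\rangle+c,\qquad u_j=(w_j,b_j).$$
The norm $\mathcal R(f)$ is the infimum of $\sum_j|a_j||w_j|$ over representations of $f$, with the affine part free. The norm $\mathcal R'(f)$ uses $|a_j||u_j|$ instead. Ridges on distinct hyperplanes are linearly independent modulo affine functions. Both infima are therefore attained by merging the units that share a hyperplane.

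Put $\psi_i=(x_i,1)$ for $i=1,2$ and $\psi_i=\frac23(x_i,1)$ for $i=3,4$. Write $u=(\alpha,\beta,\gamma)$ in the orthonormal basis $\frac13(1,-2,2)$, $\frac13(2,2,1)$, $\frac13(-2,1,2)$. The preactivations $z_i=\langle\psi_i,u\rangle$ become
$$z_4=\alpha,\qquad z_1=\alpha+\beta,\qquad z_2=\beta+\gamma,\qquad z_3=\gamma .$$
With $\varsigma=(+,-,+,-)$, define
$$G_N(u)=\sum_i\varsigma_iN_i(z_i)_+\quad(N\in\mathbb R^4),\qquad g=G_{\mathbf 1}.$$
The four *contacts*, called $B,A,-B,-A$ by Anonymous (2026), are
$$e_1=(0,1,-1)/\sqrt2,\qquad e_2=(-1,1,0)/\sqrt2,\qquad e_3=-e_1,\qquad e_4=-e_2 .$$
The correct sign at $e_i$ is $\varsigma_i$. *Reflection* means exchanging $\alpha\leftrightarrow\gamma$, the indices $1\leftrightarrow2$ and $3\leftrightarrow4$, and the two signs.

The static geometry is due to Anonymous (2026). We include a short proof.

**Lemma 1** (Contacts)**.** *The function $g$ is even, $|g(u)|\le 3|w|/\sqrt{17}$ and $|g(u)|\le|u|/\sqrt2$. If $g(u)\ne0$, equality holds in either bound exactly when $u$ is a positive multiple of a contact.*

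*Proof.* Since $z_1+z_3=z_2+z_4$, we have $2g=|z_1|+|z_3|-|z_2|-|z_4|$. By reflection and evenness, assume $g>0$ and $z_1>0>z_3$. Then $g\le z_1-pz_2-qz_4$ for all $p,q\in[0,1]$. The choice $(p,q)=(\frac7{17},\frac{15}{17})$ gives $\frac3{17}\langle(4,1),w\rangle$, and equality forces $z_2=z_4=0$. The choice $(\frac12,1)$ gives $\langle u,e_1\rangle/\sqrt2$. ∎

By (2) below, every interpolant has $\sum_ja_jg(u_j)=5/3$. One unit at $e_1$ and an affine part suffice to interpolate, so
$$\mathcal R_{\min}=5\sqrt{17}/9,\qquad \mathcal R'_{\min}=5\sqrt2/3 .$$

### 2.2 How the residual drives the units

All parameters follow Clarke gradient flow of $\frac12\sum_i(h(x_i)-y_i)^2$. Averaging the loss would only rescale time. Initially $v=0$, $c=0$ and $|a_j|=|u_j|=\lambda$.

We use the signed residuals
$$N=\Big(y_1-h(x_1),\ h(x_2)-y_2,\ \tfrac32(y_3-h(x_3)),\ \tfrac32(h(x_4)-y_4)\Big).$$
Residual vectors carry the inner product with weights $(1,1,\frac49,\frac49)$, so the loss is $\frac12|N|^2$. Set
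$$W=|\mathbf 1|^2=\tfrac{26}9,\qquad \bar N=\langle N,\mathbf 1\rangle/W,\qquad N^\perp=N-\bar N\mathbf 1 .$$
The affine least squares fit has residual $n\mathbf 1$, where $n=15/26$.

For almost every time, there are $\sigma_{ji}\in\partial(\cdot)_+(z_i(u_j))$ such that
$$\dot a_j=G_N(u_j),\qquad \dot u_j=a_j\sum_i\varsigma_i\sigma_{ji}N_i\psi_i. \tag{1}$$
Thus balancedness is preserved (Du et al., 2018): $a_j=s_j\rho_j$, where $\rho_j=|u_j|>0$ and the sign $s_j$ is constant. The *charge* of a unit is $\rho_j^2$, and $M=\sum_j\rho_j^2$.

The affine part responds to differences along the path $3,2,1,4$:
$$F(N)=(N_2-N_3,\ N_1-N_2,\ N_4-N_1).$$
Let $D$ list the coordinates $(-\gamma,\beta,-\alpha)$ of the difference between $(v,c)$ and the least squares coefficients. Then $\dot D=F(N)$, and for every $N'\in\mathbb R^4$,
$$\langle N',N\rangle=n\langle N',\mathbf 1\rangle-\sum_ja_jG_{N'}(u_j)-D\cdot F(N'). \tag{2}$$
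In particular,
$$\Gamma:=\sum_ja_jg(u_j)=\tfrac53-W\bar N\le M/\sqrt2 .$$
The eigenvalues of $FF^*$ are $13/4$ and $\Lambda_\pm=(21\pm3\sqrt{17})/8$, so
$$|F(N)|^2\ge1.078\,|N^\perp|^2. \tag{3}$$
We write $\kappa=n/\sqrt2$ and $d=4n/9=10/39$.

## 3 A LASTING FAILURE OF RETENTION

### 3.1 Four units that are free to move

The small initialisation limit consists of four balanced units, with signs $\varsigma_i$. The positive units are
$$u_1=\Big(\eta_1,\ \frac{\tau_1}2+\frac{\xi_1}{\sqrt2},\ \frac{\tau_1}2-\frac{\xi_1}{\sqrt2}\Big),\qquad u_3=\Big(0,\ \frac{\tau_3}2-\frac{\xi_3}{\sqrt2},\ \frac{\tau_3}2+\frac{\xi_3}{\sqrt2}\Big),$$
and $u_2,u_4$ have the reflected forms. Put $\eta_3=\eta_4=0$, so that $\rho_i^2=\xi_i^2+\tau_i^2/2+\eta_i^2$. Unit $i$ is on its contact when $\tau_i=\eta_i=0$.

Define the linear forms
$$A(N)=(N_1-2N_2,\ N_2-2N_1,\ N_3-2N_2,\ N_4-2N_1),\qquad E(N)=(N_1-N_4,\ N_2-N_3,\ 0,\ 0),$$
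$$G_i(N)=\varsigma_iG_N(u_i)=\xi_iN_i/\sqrt2+\tau_iA_i(N)/2+\eta_iE_i(N).$$

A *reduced trajectory* with *entrance weights* $\pi_i\ge0$, not all zero, is a solution of (1), (2) and $\dot D=F(N)$ for these units on $(-\infty,t_+)$, with the following properties.

- Every $N_i$ is positive. If $t_+<\infty$, some $N_i$ tends to zero at $t_+$.
- If $\pi_i=0$, then $u_i\equiv0$. Otherwise $0\le\tau_i<\sqrt2\xi_i$ and $\eta_i\ge0$.
- As $t\to-\infty$, $u_i=e^{\kappa t}(\sqrt{\pi_i}\,e_i+O(e^{2\kappa t}))$, while $N-n\mathbf 1$ and $D$ are $O(e^{2\kappa t})$.

An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence (1) gives
$$\dot\rho_i=G_i(N),\qquad \dot\xi_i=\frac{\rho_iN_i}{\sqrt2},\qquad \dot\tau_i=\rho_iA_i1_{\tau_i>0}\ge\rho_iA_i,\qquad \dot\eta_i=\rho_iE_i1_{\eta_i>0}\ge\rho_iE_i. \tag{4}$$
With $o_i=\rho_i(\xi_i/\sqrt2+\tau_i/2+\eta_i)$, identity (2) reads
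$$\begin{aligned}
N_1&=n-o_1+\rho_2\tau_2+\rho_4\tau_4-D_2+D_3,&\qquad \tfrac49N_4&=d-o_4+\rho_1\eta_1-D_3,\\
N_2&=n-o_2+\rho_1\tau_1+\rho_3\tau_3-D_1+D_2,&\qquad \tfrac49N_3&=d-o_3+\rho_2\eta_2+D_1 .
\end{aligned}\tag{5}$$
The resting system of Anonymous (2026) is the case $\tau=\eta=0$.

### 3.2 The gap is uniform in width and scale

**Theorem 2** (Persistent retention gap)**.** *There are absolute constants $\Delta,\varepsilon_0,c_0,C>0$ with the following property.*

Assumptions. *Consider the width $m$ network of Section 2. Draw its initial signs uniformly from $\{\pm1\}$ and its directions uniformly from $\mathbb S^2$, all independently.*

Conclusion. *With probability at least $1-Ce^{-c_0m}$, the following hold for every $\lambda>0$ with $\varepsilon:=m\lambda^2\le\varepsilon_0$ and every Clarke gradient flow trajectory.*

*(i) Capture. At time $T_*=\log(1/\varepsilon)/(3\kappa)$, all but a fraction $C\varepsilon^{1/3}$ of the charge lies within angle $C\varepsilon^{1/6}$ of correctly signed contacts.*

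*(ii) Interpolation. The parameters converge, and the limiting function $f$ interpolates the data.*

*(iii) Persistence. Both $\mathcal R(f)\ge\mathcal R_{\min}+\Delta$ and $\mathcal R'(f)\ge\mathcal R'_{\min}+\Delta$.*

Two propositions reduce the theorem to a statement about endpoints of reduced trajectories.

**Proposition 3** (Entrance)**.** *Take any sequence of trajectories with $\varepsilon\to0$ whose empirical laws of initial signs and directions converge weakly to the uniform law. Along a subsequence, (i) holds with an absolute constant, and there is a reduced trajectory with*
$$\pi_2>0,\qquad \pi_1\le0.6\,\pi_3,\qquad \pi_2+\pi_4\le0.9\,\pi_3. \tag{6}$$
*After time shifts, the following convergence is locally uniform on $(-\infty,t_+)$. The vectors $N$ and $D$ converge to those of the reduced trajectory. The units form four fixed groups and a remainder of vanishing charge. The charge of group $i$ tends to $\rho_i^2$, and if $\pi_i>0$, its directions tend uniformly to $u_i/\rho_i$.*

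**Proposition 4** (The residual keeps its signs)**.** *Every reduced trajectory has $t_+=\infty$ and satisfies*
$$M<3.4,\qquad N_2+\tfrac49N_3<\tfrac{13}9\cdot0.62 . \tag{7}$$
*Its residual tends to zero exponentially and its parameters converge.*

Appendix A proves Proposition 4. Appendices B and C prove Proposition 3.

### 3.3 The limiting trajectory leaves contact $A$

Condition (6) accounts for the departure observed by Anonymous (2026). By (5), as $t\to-\infty$ we have $D=e^{2\kappa t}(D^0+o(1))$ and $\dot D=2\kappa e^{2\kappa t}(D^0+o(1))$, where
$$\sqrt2\,(2\kappa+FF^*)D^0=\big(\tfrac94\pi_3-\pi_2,\ \pi_2-\pi_1,\ \pi_1-\tfrac94\pi_4\big).$$
Solving shows that a positive multiple of $D^0_1$ is at least $23\pi_3-7\pi_2-4\pi_1-3\pi_4>0$. So $N_2>N_3$, and hence $\eta_2>0$, at all sufficiently early times. It remains to exclude a later return to the optimal geometry.

## 4 WHY THE ENDPOINT CANNOT BE OPTIMAL

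Fix a reduced trajectory satisfying (6). Write $Q=\xi_3^2$ and $q=Q/\sqrt2$. By (4), $\dot Q\ge\sqrt2N_3Q>0$.

### 4.1 Returning to contact $A$ limits the charge at $-B$

**Lemma 5** (Upper bound)**.** *If $\eta_2(\infty)=\tau_3(\infty)=0$, then $Q(\infty)\le0.602$.*

*Proof.* Put $H=\frac49\cdot0.62$ and $\delta=H-d>0$. We run the argument with $b=1$, and then with $b=0.85$ once $Q\le0.8$ is known. In both cases
$$bH\ge(1-b)(\tfrac{13}9+bQ)/\sqrt2 . \tag{8}$$

*Step 1: $\varphi:=D_1-bq$ stays below $\delta$.* At early times $A_3<0$, so $\tau_3=0$. Suppose $\tau_3(s)=0$ and $\tau_3>0$ on $(s,t]$. Since $\xi_3$ increases, on this interval
$$\frac{d}{dt}\operatorname{arsinh}\frac{\tau_3}{\sqrt2\xi_3}\le\frac{\dot\tau_3}{\sqrt2\rho_3}=\frac{A_3}{\sqrt2}.$$
Thus $\int_s^tA_3\ge0$. As $\dot D_1=-A_3-N_2$, we get $\varphi(t)\le\varphi(s)$.

Now $\varphi(-\infty)=0$, so a first time with $\varphi=\delta$ must have $\tau_3=0$. At that time (5) gives $\frac49N_3\ge H-(1-b)q$. The function $\varphi$ is $C^1$, and (7) and (8) give
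$$\tfrac49\dot\varphi=\tfrac49(N_2+\tfrac49N_3)-(\tfrac{13}9+bQ)\tfrac49N_3<\tfrac{13}9H-(\tfrac{13}9+bQ)\big(H-(1-b)q\big)\le0 .$$
This is impossible at a first hitting time.

*Step 2: a barrier for the displacement.* Let
$$\sigma^2=\xi_2^2+\tau_2^2/2,\qquad \theta=\operatorname{arsinh}(\eta_2/\sigma).$$
Then $\rho_2=\sigma\cosh\theta$. Also $\dot\sigma\le\rho_2N_2$, because $A_2\le N_2$. Consequently
$$\dot\theta=\frac{\dot\eta_2}{\rho_2}-\frac{\dot\sigma}\sigma\tanh\theta\ge(1-\sinh\theta)N_2-N_3 .$$
Set
$$k=\frac b{2+\sqrt2},\qquad P=Qe^{\sqrt2\theta},\qquad V=D_1-\theta-kP .$$
Since $\dot P\ge\sqrt2P(N_3+\dot\theta)$,
$$\dot V\le N_2\big[1-(1+\sqrt2kP)(1-\sinh\theta)\big]. \tag{9}$$

Suppose $V>\delta$. Step 1 gives $\theta<bq-kP=kPR$, where $R=(1+\sqrt2)e^{-\sqrt2\theta}-1$. In particular $R>0$. As a function of $\theta$, $R/\sqrt2$ is convex, equals $1$ at zero, and vanishes before $0.625$. For $\theta>0$ we therefore have
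$$0<R/\sqrt2\le1-1.6\,\theta\le\frac\theta{\sinh\theta}-\theta,$$
using $\theta/\sinh\theta\ge1-\theta^2/6$. Together with $kP>\theta/R$, this gives $\sqrt2kP(1-\sinh\theta)\ge\sinh\theta$. That inequality is also true at $\theta=0$.

By (9), $\dot V\le0$ whenever $V>\delta$. Since $V(-\infty)=0$, we have $V\le\delta$ throughout.

*Step 3: the endpoint.* At infinity $\theta=0$, and (5) gives $D_1=q-d$. So $V\le\delta$ becomes
$$Q(\infty)\le\frac H{1/\sqrt2-b/(2+\sqrt2)} .$$
For $b=1$ this is below $0.666$. As $Q$ increases, $b=0.85$ is now admissible, and it gives the claim. ∎

### 4.2 Random initialisation supplies too much charge at $-B$

**Lemma 6** (Lower bound)**.** *If $\tau_i(\infty)=\eta_i(\infty)=0$ for all $i$, then $Q(\infty)>0.602$.*

*Proof.* Let $Z=M+|D|^2$. Taking $N'=N$ in (2) gives
$$\dot Z=2\big(n\langle N,\mathbf 1\rangle-|N|^2\big)\le2\bar N\Gamma\le\sqrt2\,\bar NZ .$$
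On the other hand, $\xi_i^2$ grows at logarithmic rate at least $\sqrt2N_i$. The differences $\bar N-N_3$ and $\bar N-N_1$ are the derivatives of
$$L_3=\frac{22D_1+13D_2+4D_3}{26},\qquad L_1=\frac{-4D_1-13D_2+4D_3}{26}.$$
Integrating from $-\infty$ gives
$$\frac{\pi_i}{\sum_l\pi_l}\,Z\le T_i:=\xi_i^2e^{\sqrt2L_i}\qquad(i=1,3).$$
By (6),
$$Z\le2.5\,T_3,\qquad Z\le1.9\,T_3+T_1. \tag{10}$$

Evaluate at infinity, with $q_i=\xi_i^2/\sqrt2$. By (5),
$$M=\tfrac{5\sqrt2}3,\qquad D_1=q_3-d,\qquad D_3=d-q_4\le d,\qquad x:=D_2=\tfrac56-q_1-q_4 .$$
Both $T_i$ contain the factor $e^{2\sqrt2D_3/13}$. The quotient of $M+x^2+D_3^2$ by this factor is nonincreasing for $D_3\le d$, because $2d=2\sqrt2M/13$. We may thus drop $D_1^2$ from $Z$ and replace $D_3$ by $d$ in (10).

Suppose $Q(\infty)\le0.602$. Then $-d\le D_1\le0.17$. Using also $q_1\le\frac56-x$, we obtain
$$2.42+x^2\le1.953\,e^{x/\sqrt2},\qquad 2.42+x^2\le1.484\,e^{x/\sqrt2}+1.59\,(\tfrac56-x)e^{-x/\sqrt2}.$$

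The function $(2.42+x^2)e^{-x/\sqrt2}$ decreases and exceeds $1.99$ at $x=\frac13$. The first inequality therefore forces $x\in(\frac13,\frac56]$.

On that interval, the right side of the second inequality is convex, with endpoint values below $2.51$ and $2.68$. The left side lies above its tangent at $\frac13$, whose endpoint values exceed $2.53$ and $2.86$. This is a contradiction. ∎

### 4.3 What remains at interpolation

*Proof of Theorem 2.* Take a sequence as in Proposition 3 and pass to its subsequence. By Lemmas 5 and 6, some nonzero unit of the reduced trajectory ends off its contact. Each nonzero unit ends with $\varsigma_ig(u_i)=\xi_i/\sqrt2-\tau_i/2>0$, since this quantity is nondecreasing by (4). Lemma 1 and $\Gamma=5/3$ give, at the endpoint,
$$\sum_i\rho_i|w_i|>\mathcal R_{\min},\qquad\sum_i\rho_i^2>\mathcal R'_{\min}. \tag{11}$$

We next transfer the endpoint to the finite networks. For any network,
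$$\sum_ja_j\dot a_j=\bar N\Gamma+O(M|N^\perp|).$$
If $M\le4$ and $\Gamma\ge1$, then Cauchy–Schwarz and (3) give
$$-\tfrac12\tfrac d{dt}|N|^2\ge|F(N)|^2+\sum_j\dot a_j^2\ge c_1|N|^2$$
for an absolute $c_1>0$.

Choose a large shifted time $T$. Far enough along the sequence, $M(T)<3.5$ and $|N(T)|$ is small, so $\Gamma\ge1$ from then on. While $M\le4$, the residual decays exponentially and each unit moves by $O(\rho_j(T)|N(T)|)$. Hence $M$ never reaches $4$, and (ii) follows. Letting $T\to\infty$ shows that the convergence in Proposition 3 also holds at the endpoints.

Units on the same hyperplane have the same value of $\operatorname{sign}g$. After merging them, we get
$$\mathcal R(f)\ge\sum_ja_j|w_j|\operatorname{sign}g(u_j),$$
and likewise for $\mathcal R'$ with $|u_j|$. These lower bounds converge to the sums in (11).

Thus every such sequence has a subsequence on which (i) and (ii) hold and both gaps are bounded away from zero. It follows that there are $\varepsilon_0,\Delta>0$ and a weak neighbourhood of the uniform law on which (i)–(iii) hold for all trajectories. Otherwise, shrinking all three would produce a sequence with no such subsequence.

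This neighbourhood contains one defined by finitely many continuous test functions. By Hoeffding's inequality, the empirical law lies in it with probability at least $1-Ce^{-c_0m}$. ∎

## 5 IMPLICATIONS FOR IMPLICIT BIAS ARGUMENTS

In this problem capture becomes exact as the initialisation vanishes, and training interpolates. Norm minimisation still fails, and neither greater width nor smaller initialisation repairs it. The dynamics treat weights and biases alike, whereas $\mathcal R$ leaves biases free. The result for $\mathcal R'$ shows that this mismatch does not explain the gap.

Theorem 2 concerns gradient flow on one dataset. Its constants come from compactness, and we do not compute them. The certified box of Anonymous (2026) has an $A$ to $-B$ charge ratio near $5.9$, whereas (6) bounds the limiting entrance ratio by $0.9$. We replace that entrance assumption by random initialisation and make no claim about endpoints reached from the box.

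## 6 RELATED WORK

**Static geometry.** Savarese et al. (2019) and Ongie et al. (2019) describe the representation norm in function space. The dataset, its contacts, the resting system and the distinction between retention and persistence are from Anonymous (2026), the closest earlier work.

**Training dynamics.** Early alignment was described by Maennel et al. (2018). Treating aligned neurons as one unit appears in Boursier et al. (2022). Chistikov et al. (2023) compare small neurons with reference trajectories, prove that an aligned bundle does not separate, and finish with an invariant region and a Polyak–Łojasiewicz inequality. We use the same broad plan. Here four groups of both signs interact through a trained affine part, and the endpoint is not known in advance.

**Negative selection results.** Failure of norm minimisation is itself known. Vardi & Shamir (2021) show it for a single neuron. Chistikov et al. (2023) show it at arbitrary width, when training selects a rank one teacher although a network of higher rank has smaller norm. On orthogonal data it occurs under mild overparameterisation and disappears at large width; see Town et al. (2026) and the references there. Boursier & Flammarion (2025) show that alignment can prevent interpolation. Theorem 2 proves failure after the optimal features have been captured, with interpolation, and with a gap that survives widening.

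## 7 CONCLUSION

On the four-point construction, wide networks with small random initialisation capture the optimal contacts and then converge to a suboptimal interpolant. The initial relaxation of the affine part favours the contact $-B$. At an optimal endpoint its charge would have to exceed $0.602$, while a return to $A$ allows at most $0.602$. The retention gap therefore changes the function that training selects.

## A PROOF OF PROPOSITION 4

By (2) and (4), $\langle N',\dot N\rangle=-K(N,N')$, where $K(N,N')=F(N)\cdot F(N')+K_h(N,N')$ and
$$K_h(N,N')=\sum_i\Big\{G_i(N)G_i(N')+\rho_i^2\Big[\tfrac12N_iN_i'+\tfrac12A_i(N)A_i(N')1_{\tau_i>0}+E_i(N)E_i(N')1_{\eta_i>0}\Big]\Big\}.$$
This form is positive semidefinite, and $0\le G_i(\mathbf 1)\le\rho_i/\sqrt2$. Let $\ell=5/\sqrt{26}-|N|$. It starts at zero, and $\dot\ell=K(N,N)/|N|$. We work on $(-\infty,t_+)$ and write $F=F(N)$.

**Total charge.** Let $N_i$ be the smallest coordinate. Cauchy–Schwarz along the path gives $|N-N_i\mathbf 1|^2\le\frac{13}3|F|^2$. Hence
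$$|N|^2\le\Big(\frac{2W}M+\frac{13}3\Big)\Big(\frac{MN_i^2}2+|F|^2\Big),\qquad K(N,N)\ge\frac{MN_i^2}2+|F|^2+\sum_l\dot\rho_l^2. \tag{12}$$
Since $\dot M\le2\sqrt M(\sum_l\dot\rho_l^2)^{1/2}$, the AM–GM inequality gives $\dot M\le\dot\ell\sqrt{2W+13M/3}$. Integrating,
$$M\le\bar M(\ell):=\sqrt{2W}\,\ell+\tfrac{13}{12}\ell^2\le\tfrac{5\sqrt2}3+\tfrac{25}{24}<3.4 .$$

**The nonconstant residual.** Completing a square gives
$$-K_h(N,N^\perp)\le\tfrac14\bar N^2K_h(\mathbf 1,\mathbf 1)\le\tfrac38n^2M .$$
By (3), $\frac d{dt}|N^\perp|^2\le-2.156|N^\perp|^2+\frac34n^2\bar M(\ell)$. As $\ell$ increases,
$$|N^\perp|^2\le0.116\,\bar M(\ell)\le(\ell+0.073)^2. \tag{13}$$
Therefore
$$\tfrac9{13}(N_2+\tfrac49N_3)\le\frac{|N|+|N^\perp|}{\sqrt W}\le n+\frac{0.073}{\sqrt W}<0.62 .$$
This proves (7).

**The bounds $\tau_1,\tau_2<0.55$.** The coordinate $\tau_1$ can increase only when $N_1>2N_2$. In that case $\bar N\le N_1^\perp-2N_2^\perp\le\sqrt{5-1/W}\,|N^\perp|$, so $|N|^2\le5W|N^\perp|^2$. By (13), this requires $\ell>0.15$.

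At such a time put $p=N_1-N_2\le|F|$ and $x=N_2/p\in[0,1]$. We have
$$|N-N_2\mathbf 1|^2=\tfrac49F_1^2+F_2^2+\tfrac49(F_2+F_3)^2\le1.28^2|F|^2 .$$
Thus $A_1|N|\le(1-x)(1.7x+1.28)\,p|F|\le1.31\,p|F|$. If $\tau_1>0$, then also
$$K(N,N)\ge|F|^2+\tfrac12\rho_1^2(N_1^2+A_1^2)\ge2\rho_1p|F| .$$
So $\dot\tau_1\le0.655\,\dot\ell$, and $\tau_1\le0.655\,(5/\sqrt{26}-0.15)<0.55$. Reflection gives the bound on $\tau_2$.

**An invariant cone.** Let $\mathcal C=\langle N,\mathbf 1\rangle^2/(W|N|^2)$, which tends to $1$ at $-\infty$. We claim that $\mathcal C\ge3/5$.

Freeze $K$ at a given time, rescale $N$ so that $|N|^2=2\langle N,\mathbf 1\rangle$, and put $\nu=N-\mathbf 1$. Then $\dot{\mathcal C}$ has the sign of $K(\nu,\nu)-K(\mathbf 1,\mathbf 1)$. At $\mathcal C=3/5$ we have $|\nu|^2=W$ and $\langle\nu,\mathbf 1\rangle=W/5$.

Set $Y_i=\nu_i^2+A_i(\nu)^2$. Since $\sum_iG_i(\mathbf 1)^2\le\Gamma/\sqrt2<1.179$ and $M<3.4$,
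$$K(\nu,\nu)-K(\mathbf 1,\mathbf 1)\ge|F(\nu)|^2-1.179-1.7\max\{1,\ 2-\min_iY_i\}. \tag{14}$$
By (3), $|F(\nu)|^2>2.98$. We also have, for each $i$,
$$|F(\nu)|^2+1.7\,Y_i\ge1.8\big(|\nu|^2-\langle\nu,\mathbf 1\rangle^2\big)>4.599 .$$
To check the first inequality, write $45$ times the difference of its sides in the coordinates $(\nu_4,\nu_1,\nu_2,\nu_3)$. For $i=1$ and $i=3$, the matrices are
$$\begin{pmatrix}25&-9&36&16\\-9&243&-117&36\\36&-117&396&-9\\16&36&-9&25\end{pmatrix},\qquad\begin{pmatrix}25&-9&36&16\\-9&90&36&36\\36&36&396&-162\\16&36&-162&178\end{pmatrix}.$$
Their elimination pivots are at least $(25,239,298,6)$ and $(25,86,316,10)$, so both are positive definite. Reflection covers $i=2,4$.

The right side of (14) is therefore at least $0.02$, and it stays positive for $\mathcal C$ near $3/5$. This proves the claim.

**No residual reaches zero.** Suppose $t_+<\infty$. Since $M$ is bounded, $|\dot N|\le C|N|$. So $N(t_+)$ exists, is nonzero and lies in the cone. By reflection, assume $N_4(t_+)=0$ or $N_2(t_+)=0$.

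We use $\dot o_i\le CN_i$, which follows from (4). For unit 1, drop the index and put $\beta=\xi/\sqrt2+\tau/2\ge\tau$. Then
$$\rho^2\ge\eta^2+\beta^2,\qquad\dot\rho=N_1(\eta+\beta)-N_2\tau-N_4\eta .$$

*Case $N_4(t_+)=0$.* The cone condition and Cauchy–Schwarz give $(N_1+N_2)^2/(N_1^2+N_2^2)\ge58/45$ at $t_+$. So near $t_+$, $N_1$ is bounded below and $N_2<6.8N_1$. By (5),
$$\tfrac49\dot N_4\ge N_1\big[1+1_{\eta>0}(2\eta^2+\tau^2-5.8\,\eta\tau)\big]-CN_4 .$$
The bracket is at least $1-3.205\,\tau^2>0.03$. Thus $N_4$ increases near $t_+$, a contradiction.

*Case $N_2(t_+)=0$.* Similarly, $(N_1+\frac49N_4)^2/(N_1^2+\frac49N_4^2)\ge58/45$ at $t_+$. So near $t_+$, $N_1$ is bounded below and $N_4<2N_1$. By (5),
$$\dot N_2\ge N_1\big[1+1_{\tau>0}(\rho^2-\eta\tau)\big]-CN_2>0,$$
again a contradiction.

Hence $t_+=\infty$. Since $M\ge\sum_i\xi_i^2$, which is positive and increasing, (12) gives exponential decay of $N$. All parameter velocities are $O(|N|)$, so the parameters converge. ∎

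## B INITIALISATION AND THE ENTRANCE WEIGHTS

All unspecified constants in this appendix are absolute. For a given unit, write $p_i=\sigma_iN_i$. Then (1) reads
$$(\dot\alpha,\dot\beta,\dot\gamma)=s\rho\,(p_1-p_4,\ p_1-p_2,\ p_3-p_2). \tag{15}$$

### B.1 Every unit has the same asymptotic form

Let $\mu(t)=\varepsilon e^{2\kappa t}$ and $r(t)=|N-n\mathbf 1|$. For a positive unit, put $\xi=\langle u,e_1\rangle$ and $u^\perp=u-\xi e_1$, so that $|u^\perp|^2=z_4^2+z_2^2/2$. We have
$$\dot\rho\le(\kappa+Cr)\rho,\qquad\tfrac d{dt}|u^\perp|\le Cr\rho,\qquad|\dot\xi-\kappa\xi|\le C(|u^\perp|+r\rho). \tag{16}$$

The first inequality is Lemma 1. For the second, note that $\dot z_4=\rho(p_1-p_4)$ and $\dot z_2=\rho(p_1+p_3-2p_2)$ never point away from zero when $N=n\mathbf 1$. For the third, $\dot\xi=\rho(p_1-p_3)/\sqrt2$. If $|\xi|>2|u^\perp|$, then $z_1$ and $-z_3$ have the sign of $\xi$, and otherwise $\rho\le3|u^\perp|$. Negative units follow by reflection.

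By (2), $N=n\mathbf 1-F^*D+O(M)$, so $\dot D=-FF^*D+O(M)$. This gives
$$|D(t)|+r(t)\le C\big(e^{-t}+\max_{[0,t]}M\big).$$
As long as $M\le K_0\mu\le1$, the integral of $r$ is bounded independently of $K_0$. Then (16) gives $M\le C\mu$ with $C$ independent of $K_0$. Taking $K_0>C$ closes the bootstrap.

So there is $\delta_0>0$ such that, while $\mu\le\delta_0$, we have $\rho_j\le C\lambda e^{\kappa t}$ and $|D|+r\le C(e^{-t}+\mu)$. Integrating (16) gives
$$|u_j^\perp|\le C\lambda(1+e^{\kappa t}\mu),\qquad\Big|\tfrac d{dt}\big(e^{-\kappa t}\xi_j\big)\Big|\le C\lambda(e^{-\kappa t}+\mu).$$
At $T_*$ we have $e^{-\kappa T_*}=\mu(T_*)=\varepsilon^{1/3}$. Integrating from $T_*$ in either direction yields
$$u_j(t)=\lambda e^{\kappa t}\big[\zeta_je_{i(j)}+O(e^{-\kappa t}+\mu(t))\big]\qquad\text{while }\mu(t)\le\delta_0, \tag{17}$$
where $0\le\zeta_j\le C$ and $\varsigma_{i(j)}=s_j$.

### B.2 Each contact has an invariant chamber

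Suppose $N\ge0$, and consider a positive unit with $\xi>2|u^\perp|$ at some time. It lies in the *chamber* $z_1>0>z_3$.

In this chamber $\dot\xi=\rho N_1/\sqrt2$, and none of $z_3,(z_2)_-,(z_4)_-$ increases. Since $z_1=\xi/\sqrt2+z_4+z_2/2$, the unit never leaves. This argument uses only $N_1,N_2\ge0$.

Likewise, a positive unit with $-\xi>2|u^\perp|$ stays in the chamber $z_3>0>z_1$. There $-\xi$ does not decrease, and $z_1,(z_2)_-,|z_4|$ do not increase. Reflection covers $e_2$ and $e_4$.

### B.3 The affine transient favours $-B$

With no hidden units, the residual starts at $(1,0,3,-\frac32)$ and solves a linear equation. Put $x=e^{-\Lambda_-t}$, $x'=e^{-13t/4}$ and $x''=e^{-\Lambda_+t}$, so that $x^4\le x''\le x'\le x^3$. With $c_*=(15-2\Lambda_+)/(3\sqrt{17})=0.5382\ldots$, the solution is
$$\begin{aligned}
N_1,N_2&=n-\tfrac1{13}x'\mp\big[c_*x-(c_*+\tfrac12)x''\big],\\
N_4,N_3&=n+\tfrac9{52}x'\mp\big[(3-\Lambda_-)c_*x+(\Lambda_+-3)(c_*+\tfrac12)x''\big].
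\end{aligned}\tag{18}$$
It satisfies $N_1>0$, $N_3>N_2\ge0$ and $N_4\le\min(N_1,N_2)$. The integrals $I_i=\int_0^\infty(N_i-n)$ are
$$I_1,I_2=\mp\tfrac14-\tfrac4{169},\qquad I_4,I_3=\mp\tfrac54+\tfrac9{169}.$$

Formula (18) also gives $N_4\le n-x$ and
$$N_1-2N_2\le-0.576-1.614x+3.192x^3,\qquad N_2-2N_1\le-0.576+1.615x+0.077x^3-3.114x^4 .$$
The first polynomial is negative on $[0,0.847]$. The second is below $0.05$, and is negative outside $(0.4,0.62)$. Integrating with $|dt|=dx/(\Lambda_-x)$ gives
$$\int(N_1-2N_2)_+<0.08,\qquad\int(N_2-2N_1)_+<0.021,\qquad\int\big((N_4)_+-n\big)<-0.828. \tag{19}$$

By (16), every solution of (15) driven by (18), with $|u(0)|=1$, satisfies $u(t)=e^{\kappa t}(\zeta e_i+O(e^{-\kappa t}))$ for some $\zeta\ge0$ and a correctly signed contact $e_i$. We say that it *contributes* $\zeta^2$ to $e_i$, and zero to the other contacts.

**Lemma 7** (Entrance weights)**.** *Off the planes $z_i=0$, the contributions of all such solutions obey bounds depending only on $u(0)$. Their means over the sphere are as follows.*

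| Sign | Contribution to | Type of bound | Mean of the bound |
|---|---|---|---|
| $+$ | $e_3$ | lower | $>0.6$ |
| $+$ | $e_1$ | upper | $<0.36$ |
| $-$ | $e_2$ and $e_4$ together | upper | $<0.54$ |
| $-$ | $e_2$ | lower | $>0$ |

*Proof.* We use the following spherical moments. Let $X,Y,Z$ be the absolute values of the three coordinates, and put $J=2/(3\pi)$. On an octant,
$$\mathbb EX=\tfrac12,\qquad\mathbb EX^2=\tfrac13,\qquad\mathbb EXY=J .$$
On the half-octant $X>Y$, the moments of $Z$ are unchanged, and
$$\mathbb EX=\tfrac1{\sqrt2},\quad\mathbb EX^2=\tfrac13+J,\quad\mathbb EY^2=\tfrac13-J,\quad\mathbb EXY=J,\quad\mathbb EXZ=\sqrt2J,\quad\mathbb EYZ=(2-\sqrt2)J .$$

*Contact $e_3$.* For positive units, the region $\alpha<0$, $\alpha+\beta<0$, $\gamma>0$ is invariant. In it $\alpha$ is constant, and $\xi=\langle u,e_3\rangle$ satisfies $\dot\xi=\rho N_3/\sqrt2$. So $\mathcal L=\xi+\sqrt{\xi^2+\alpha^2}$ has $\dot{\mathcal L}\ge N_3\mathcal L/\sqrt2$. The contribution to $e_3$ is thus at least $e^{\sqrt2I_3}\mathcal L(0)^2/4$.

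On the octant where $\beta<0$, use $\sqrt{\xi^2+\alpha^2}\ge0.8\xi+0.6|\alpha|$ to get
$$\mathcal L^2/4\ge0.9\xi^2+0.3\xi|\alpha|+0.25\alpha^2 .$$
The mean of the right side exceeds $0.6643$. On the remaining half-octant, $\mathcal L^2/4\ge(\xi+|\alpha|)^2/4$, whose mean exceeds $0.1931$. Finally, $e^{\sqrt2I_3}(0.6643/8+0.1931/16)>0.6$.

*Contact $e_1$.* For positive units, the regions $\{\gamma>0\}$ and $\{\alpha<0,\ \alpha+\beta<0\}$ are invariant. A unit that contributes to $e_1$ therefore never enters them. With $\xi=\langle u,e_1\rangle$, such a unit satisfies
$$\dot\rho\le\tfrac1{\sqrt2}N_1\xi_++(N_1-N_4)\alpha_++\tfrac12(N_1-2N_2)_+\rho,$$
$$\tfrac d{dt}\alpha_+\le(N_1-N_4)\rho,\qquad\tfrac d{dt}\xi_+\le\tfrac1{\sqrt2}N_1\rho .$$
Put $S(t)=\int_t^\infty(N_1-N_4)$ and $\mathcal L=\rho\cosh S+\alpha_+\sinh S+\xi_+$. The terms in $N_1-N_4$ cancel, and $\xi_+\le\rho$ gives
$$\dot{\mathcal L}\le\big[\tfrac1{\sqrt2}N_1+\tfrac12(N_1-2N_2)_+\big]\mathcal L .$$
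By (19), the contribution is at most $e^{\sqrt2I_1+0.08}\mathcal L(0)^2/4$. Since $S(0)=12/13$,
$$\mathcal L(0)\le1.458+1.06\,\alpha_++(\beta_++|\gamma|)/\sqrt2 .$$
Within $\gamma<0$, the admissible starting points form the octants $\alpha,\beta>0$ and $\alpha>0>\beta$, and the half-octant $0<-\alpha<\beta$. The mean squares of the last bound on these sets are below $7.29$, $5.57$ and $5.36$. Finally,
$$\tfrac14e^{\sqrt2I_1+0.08}\big(7.29/8+5.57/8+5.36/16\big)<0.36 .$$

*Contacts $e_2$ and $e_4$.* For negative units, $N_3\ge N_2\ge0$ gives
$$\dot\rho\le N_4\alpha_+-N_1(\alpha+\beta)_++N_2\beta_+ .$$
Let $\chi=\max(|\alpha|,|\beta|,|\alpha-\beta|)/\sqrt2$. Checking the four quadrants of $(\alpha,\beta)$ with $N_4\le\min(N_1,N_2)$ gives
$$\dot\rho\le\tfrac1{\sqrt2}N_2\chi+\tfrac12(N_2-2N_1)_+\rho,\qquad\dot\chi\le\tfrac1{\sqrt2}N_2\rho .$$
Add these inequalities, and note that $\chi=1$ at $e_2$ and $e_4$. We get $\zeta^2\le e^{\sqrt2I_2+0.021}(1+\chi(0))^2/4$.

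The means of $(1+\chi)^2$ on $\alpha\beta<0$ and $\alpha\beta>0$ are below $2.960$ and $2.273$. Since $\chi$ is even, the hemisphere $z_2>0$ contributes less than $0.461$ to the mean.

The hemisphere $z_2<0$ is invariant, and so is $\alpha<0$. A unit in both never grows. On the remaining quarter of the sphere,
$$\dot\rho\le(N_4)_+\big(\alpha_+-\tfrac12(\alpha+\beta)_+\big)\le(N_4)_+\rho/\sqrt2 .$$
By (19), this quarter contributes less than $\frac14e^{-0.828\sqrt2}<0.078$. The total is below $0.54$.

*Positivity at $e_2$.* By B.2, a negative unit that starts near $e_2$ stays in its chamber. It contributes at least $e^{\sqrt2I_2}\langle u(0),e_2\rangle^2$ to $e_2$. ∎

## C PROOF OF PROPOSITION 3

**Weights.** Pass to a subsequence on which $m^{-1}\sum_{i(j)=i}\zeta_j^2\to\pi_i$ for each $i$. On bounded time intervals, $N$ converges uniformly to (18).

Choose one unit from each network, with convergent initial signs and directions. By Arzelà–Ascoli and weak-$*$ compactness of the $\sigma_i$, every subsequence of $u_j/\lambda$ has a further subsequence converging locally uniformly to a solution of (15) driven by (18). The error in (17) is uniform, so $\zeta_je_{i(j)}$ converges to the corresponding vector $\zeta e_i$. The pointwise bounds of Lemma 7 therefore hold asymptotically along any such choice whose limiting direction is off the planes $z_i=0$.

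The $\zeta_j$ are bounded. Skorokhod's representation theorem and Fatou's lemma, with probability $\frac12$ for each sign, now give
$$\pi_3>0.3,\qquad\pi_1<0.18,\qquad\pi_2+\pi_4<0.27,\qquad\pi_2>0 .$$
This proves (6).

**Capture.** Let group $i$ consist of the units with $i(j)=i$ and $\zeta_j\ge\varepsilon^{1/6}$. By (17), at $T_*$ these units are within angle $C\varepsilon^{1/6}$ of $e_i$. The remaining units have total charge at most $C\varepsilon^{1/3}\mu(T_*)$, while eventually $M(T_*)\ge\mu(T_*)/4$. This proves (i).

By (16), the remainder has charge $O(\varepsilon^{1/3}\mu)$ while $\mu\le\delta_0$. After that its logarithmic growth rate is bounded, because $|N|$ does not increase.

**Groups do not separate.** Decrease $\delta_0$ so that $N>0$ from $T_*$ until $\mu=\delta_0$. As long as $N>0$, B.2 keeps each group in its chamber and gives $\rho_j(t)\ge\rho_j(T_*)/2$.

On a chamber, $sG_N$ is concave and positively homogeneous, and $k=\dot u/\rho$ is a supergradient at $u$. For two units $u,u'$ in one group, it follows that $sG_N(u')\le\langle k,u'\rangle$, and symmetrically. Hence
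$$\frac d{dt}\big(\rho\rho'-\langle u,u'\rangle\big)=\rho'\big(sG_N(u)-\langle k',u\rangle\big)+\rho\big(sG_N(u')-\langle k,u'\rangle\big)\le0 .$$
All angles within a group thus remain $O(\varepsilon^{1/6})$.

**The limit.** Shift time so that $\mu=e^{2\kappa t}$. The total charge is locally bounded, so $N$ and $D$ converge locally uniformly along a subsequence. Let $t_+$ be the first time at which the limiting $N$ has a zero coordinate. The preceding estimates eventually apply up to any earlier time.

If $\pi_i=0$, the charge of group $i$ vanishes in the limit, by the argument used for the remainder. Otherwise, let $U_i$ have squared length equal to the charge of the group, and the direction of its member with the largest $\zeta_j$. The vectors $U_i$ satisfy (1) and (2) up to errors that vanish locally uniformly. By the same compactness argument as above, they converge along a subsequence to an exact four-unit solution.

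Estimate (17) and the bound on $|D|+r$ give the required behaviour at $-\infty$. By B.2, the limiting units stay strictly inside their chambers. The nonincreasing quantities $(z_2)_-$, $(z_4)_-$ and $|z_4|$ of B.2, and their reflections, tend to zero at $T_*$ and so vanish in the limit. This gives $0\le\tau_i<\sqrt2\xi_i$, $\eta_i\ge0$ and $\eta_3=\eta_4=0$. The limit is therefore a reduced trajectory. ∎
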